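# A Short Proof of the Convergence Rate of the Accelerated Modified Levenberg-Marquardt Method under Hölderian Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Wang's theorem on the convergence rate of the accelerated modified Levenberg-Marquardt (LM) method [Pacific Journal of Optimization, **18** (2022), 661–677]. That theorem assumes a Hölderian local error bound of order $\gamma$ and a Hölderian continuous Jacobian of order $v$, with $\gamma(1+v)>1$, and iterates that stay near a solution and approach the solution set. We show that these assumptions force the ordinary local error bound. One estimate, applied to both steps of the method, then gives an order that is independent of $\gamma$ and at least as large as Wang's.

**Key words:** *nonlinear equations, Levenberg-Marquardt method, Hölderian local error bound, convergence rate*

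**Mathematics Subject Classification:** *65K05, 90C30*

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. We write $\|\cdot\|$ for the 2-norm, $D(x)=\operatorname{dist}(x,X^*)$, and $\bar x$ for a point of $X^*$ nearest to $x$.

At an iterate $x_k$, with $F_k=F(x_k)$, $J_k=J(x_k)$ and a parameter $\lambda_k>0$, the LM step for (1.1) is

$$d_k=-T_kF_k,\qquad T_k=(J_k^TJ_k+\lambda_kI)^{-1}J_k^T. \tag{1.2}$$

Yamashita and Fukushima [10] and Fan and Yuan [6] obtained quadratic convergence with a local error bound in place of nonsingularity. Fan added a second step that reuses $T_k$ and obtained cubic convergence [4]. The accelerated method of [5] also searches along the second step, and takes $\lambda_k=\mu_k\|F_k\|^\delta$ with an adaptive factor $\mu_k$. These papers assume a Lipschitz continuous Jacobian and the case $\gamma=1$ of the following condition.

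**Definition 1.1.** $F$ has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if $cD(x)\le\|F(x)\|^\gamma$ for some $c>0$ and all $x$ near $x^*$.

Under this condition and Hölderian continuity of $J$ of order $v$, the LM method is analyzed in [1, 9], the two-step method in [11], and the accelerated method by Wang [8]. Wang's main result [8, Theorem 3.5], recalled in Corollary 3.5 below, gives an order $\gamma\beta_1$, where $\beta_1$ is a minimum of twelve terms. Its proof, the only one we know, follows the singular value decomposition technique of [4, 5, 6]. It takes the rank of $J$ to be locally constant on $X^*$, citing the result of Behling and Iusem [2] for $\gamma=1$. It then splits $J_k$ into two blocks by matrix perturbation theory and estimates both components of both residuals.

In this paper, we start from the inequality $\gamma(1+v)>1$, which is one of Wang's hypotheses. It implies that near $x^*$

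$$x-\bar x=J(\bar x)^Tz\quad\text{with}\quad\|z\|=O(\|F(x)\|). \tag{1.3}$$

Thus the ordinary error bound holds, and $\gamma$ drops out of the analysis. Moreover, (1.3) gives a single estimate that covers both steps, with no rank theorem, perturbation theory or splitting of $J_k$. For iterates that stay near $x^*$ and approach $X^*$, we obtain $D(x_{k+1})=O(D(x_k)^{\max\{1,q\}})$, where

$$q=\min\{1+2\delta,\ 1+2v,\ (1+2v)(1+2v-\delta)\}. \tag{1.4}$$

Wang's theorem follows because $q\ge\beta_1$.

The improvement of the error bound has precedents. For an isolated solution it is due to Ahookhosh, Aragón Artacho, Fleming and Vuong [1, Proposition 1], and our proof extends their test along kernel directions. Rebjock and Boumal give a related statement for Łojasiewicz exponents [7, Remark 2.21]. For $\gamma=v=1$, the geometry behind (1.3) is that of [2]. We use (1.3) in the way that source conditions are used in Tikhonov regularization [3].

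Section 2 states the algorithm. Section 3 proves the convergence rate and deduces Wang's theorem. Section 4 contains our conclusions.

## 2 The Accelerated LM Algorithm

We recall the algorithm of [5, 8] and record its elementary properties.

**Algorithm 2.1.** Choose $x_1\in\mathbb R^n$, $\delta>0$, $\hat\alpha\ge1$, $\mu_1\ge\mu_0>0$, $0<p_0<p_1<p_2<1$ and $a_1>1>a_2>0$. For $k=1,2,\dots$, do the following.

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^\delta$ and

$$d_k=-T_kF_k,\qquad y_k=x_k+d_k,\qquad \hat d_k=-T_kF(y_k),\qquad s_k=d_k+\alpha_k\hat d_k,$$

where $\alpha_k$ minimizes $\|F(y_k)+\alpha J_k\hat d_k\|$ over $\alpha\in[1,\hat\alpha]$.

*Step 2.* Put $r_k=Ared_k/Pred_k$, where

$$\begin{aligned}
Ared_k&=\|F_k\|^2-\|F(x_k+s_k)\|^2,\\
Pred_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2.
\end{aligned}$$

Take $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

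*Step 3.* Take $\mu_{k+1}=a_1\mu_k$ if $r_k<p_1$, $\mu_{k+1}=\mu_k$ if $p_1\le r_k\le p_2$, and $\mu_{k+1}=\max\{a_2\mu_k,\mu_0\}$ if $r_k>p_2$.

With $M=J_kJ_k^T+\lambda_kI$ we have $T_k=J_k^TM^{-1}$ and $I-J_kT_k=\lambda_kM^{-1}$. These identities and (1.2) give

$$\|T_kJ_k\|\le1,\quad \|T_k\|\le\lambda_k^{-1/2},\quad \|I-J_kT_k\|\le1,\quad \|(I-J_kT_k)J_kJ_k^T\|\le\lambda_k. \tag{2.1}$$

By the choice of $\alpha_k$ and (2.1),

$$\|F(y_k)+\alpha_kJ_k\hat d_k\|\le\|F(y_k)+J_k\hat d_k\|\le\|F(y_k)\|. \tag{2.2}$$

Since $d_k\ne0$ minimizes $\|F_k+J_kd\|^2+\lambda_k\|d\|^2$, it follows that

$$Pred_k\ge\|F_k\|^2-\|F_k+J_kd_k\|^2>0. \tag{2.3}$$

Hence $\|F_k\|$ is nonincreasing. Also, $\mu_k\ge\mu_0$ for all $k$.

## 3 Convergence Rate of Algorithm 2.1 Under the Hölderian Conditions

**Assumption 3.1.** There are $x^*\in X^*$, $b,c,\kappa>0$ and $\gamma,v\in(0,1]$ such that, with $N(x^*,b)=\{x:\|x-x^*\|\le b\}$,

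(a) $cD(x)\le\|F(x)\|^\gamma$ for $x\in N(x^*,b)$;

(b) $\|J(x)-J(y)\|\le\kappa\|x-y\|^v$ for $x,y\in N(x^*,b)$;

(c) $\gamma(1+v)>1$.

As in [8, Section 3], we consider throughout an infinite sequence generated by Algorithm 2.1 such that

$$x_k\in N(x^*,b/4)\quad\text{and}\quad D(x_k)\to0. \tag{3.1}$$

The notation $f\lesssim g$ means $f\le Cg$, with $C$ independent of $k$ and of the points involved. Estimates involving $k$ are asserted for all sufficiently large $k$.

By (b), $J$ is bounded on $N(x^*,b)$, so $\|F(x)\|\lesssim D(x)$ on $N(x^*,b/2)$. In particular,

$$\varepsilon_k:=\|F_k\|\to0.$$

Integrating (b) along a segment gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le\kappa\|y-x\|^{1+v},\qquad x,y\in N(x^*,b). \tag{3.2}$$

The errors of the two linear models therefore satisfy

$$\|F(y_k)-F_k-J_kd_k\|\lesssim\|d_k\|^{1+v}, \tag{3.3}$$

$$\|F(x_k+s_k)-F(y_k)-\alpha_kJ_k\hat d_k\|\lesssim(\|d_k\|+\|\hat d_k\|)^v\|\hat d_k\|, \tag{3.4}$$

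provided the points involved lie in $N(x^*,b)$. Before each use of these bounds we show that the relevant steps tend to zero, so the proviso follows from (3.1).

We first prove (1.3).

**Lemma 3.1.** *Under Assumption 3.1, there is $\tau>0$ such that for every $w$ in $W=\{w\in N(x^*,b/2):D(w)\le\tau\}$ there is a vector $z$ with*

$$w-\bar w=J(\bar w)^Tz\quad\text{and}\quad\|z\|\lesssim D(w)\lesssim\|F(w)\|.$$

*Proof.* By (c), $\psi(t):=c^{-1}(10\kappa t^{1+v})^\gamma=o(t)$ as $t\downarrow0$. Choose $\tau\in(0,b/8]$ such that $\psi(t)\le t/2$ on $(0,\tau]$, and put $\sigma_0=9\kappa\tau^v$.

Let $w\in W$ and $A=J(\bar w)$, and note that $\bar w\in N(x^*,3b/4)$. Let $u$ be a unit vector with $A^TAu=\sigma^2u$, $\sigma\ge0$. For $0<t\le\tau$, (3.2) gives $\|F(\bar w+tu)\|\le\sigma t+\kappa t^{1+v}$. So, by (a),

$$D(\bar w+tu)\le\psi(t)\qquad\text{whenever }\sigma\le9\kappa t^v. \tag{3.5}$$

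*Case 1: $\sigma=0$.* By (3.5), $\|w-\bar w\|=D(w)\le\|w-\bar w-tu\|+o(t)$. Squaring, dividing by $t$ and letting $t\downarrow0$ gives $u^T(w-\bar w)\le0$. The same holds for $-u$. Hence $w-\bar w$ is orthogonal to $\ker A$, so it lies in the range of $A^T$.

*Case 2: $0<\sigma\le\sigma_0$.* Choose $t\in(0,\tau]$ with $\sigma=9\kappa t^v$. By (3.5), there is a solution $\bar w+h$ with $\|h-tu\|\le t/2$. Then $u^Th\ge t/2$ and $\|h\|\le2t\le b/4$. Applying (3.2) to the two solutions $\bar w$ and $\bar w+h$, we get

$$\tfrac92\kappa t^{1+v}\le\sigma u^Th\le\|Ah\|\le\kappa(2t)^{1+v}\le4\kappa t^{1+v}.$$

So this case cannot occur, and every nonzero singular value of $A$ exceeds $\sigma_0$.

It follows that $w-\bar w=A^Tz$ with $\|z\|\le D(w)/\sigma_0$, and that $\|A(w-\bar w)\|\ge\sigma_0D(w)$. By (3.2),

$$\|F(w)\|\ge\sigma_0D(w)-\kappa D(w)^{1+v}\ge\tfrac89\sigma_0D(w).\qquad\square$$

In particular,

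$$D(x_k)\lesssim\varepsilon_k\lesssim D(x_k). \tag{3.6}$$

The next lemma estimates the LM step when $w=x_k$, and the second step when $w=y_k$.

**Lemma 3.2.** *Under Assumption 3.1 and (3.1), let $w\in W$, $h=-T_kF(w)$ and $\eta=(\|F(w)\|+\|w-x_k\|)^v$. Then*

$$\|h\|\lesssim\bigl(1+\eta/\sqrt{\lambda_k}\bigr)\|F(w)\|,\qquad \|F(w)+J_kh\|\lesssim(\lambda_k+\eta)\|F(w)\|.$$

*Proof.* Take $A=J(\bar w)$ and $z$ from Lemma 3.1. By (3.2) and (b),

$$\|F(w)-AA^Tz\|\le\kappa D(w)^{1+v}\lesssim\eta\|F(w)\|,\qquad \|A-J_k\|\le\kappa\|\bar w-x_k\|^v\lesssim\eta.$$

Since $A$ and $J_k$ are bounded, we can write

$$F(w)=J_kJ_k^Tz+\xi,\qquad \|z\|\lesssim\|F(w)\|,\quad\|\xi\|\lesssim\eta\|F(w)\|.$$

Now (2.1) gives $\|h\|\le\|J_k^Tz\|+\|\xi\|/\sqrt{\lambda_k}$ and $\|F(w)+J_kh\|\le\lambda_k\|z\|+\|\xi\|$. $\square$

Put $m=\min\{\delta,v\}$. We bound $\lambda_k$ by the usual trust region argument (cf. [4, 8]). It is needed only at iterations where $\lambda_k$ is large, and there both steps are short.

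**Lemma 3.3.** *Under Assumption 3.1 and (3.1), $\lambda_k\lesssim\varepsilon_k^m$.*

*Proof.* Consider a large $k$ with $\lambda_k\ge\varepsilon_k^m$. Then $\sqrt{\lambda_k}\ge\varepsilon_k^v$, so Lemma 3.2 gives $\|d_k\|\lesssim\varepsilon_k$. By (2.1) and (3.3),

$$\|\hat d_k\|=\|d_k-T_kJ_kd_k-T_k(F(y_k)-F_k-J_kd_k)\|\lesssim\|d_k\|+\frac{\|d_k\|^{1+v}}{\sqrt{\lambda_k}}\lesssim\|d_k\|.$$

Thus every norm in $Ared_k$ and $Pred_k$ is $O(\varepsilon_k)$, and (3.3) and (3.4) yield

$$|Ared_k-Pred_k|\lesssim\varepsilon_k\|d_k\|^{1+v}.$$

Let $t=\min\{1,\|d_k\|/D(x_k)\}$, so that $t\varepsilon_k\gtrsim\|d_k\|$. The vector $t(\bar x_k-x_k)$ is no longer than $d_k$. Hence the minimizing property of $d_k$, (3.2) and (3.6) give

$$\|F_k+J_kd_k\|\le\|F_k+tJ_k(\bar x_k-x_k)\|\le(1-t)\varepsilon_k+t\kappa D(x_k)^{1+v}\le(1-t/2)\varepsilon_k.$$

By (2.3), $Pred_k\ge t\varepsilon_k^2/2\gtrsim\varepsilon_k\|d_k\|$. Therefore $|r_k-1|\lesssim\varepsilon_k^v$, so $r_k\ge p_1$ and $\mu_{k+1}\le\mu_k$.

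Now let $\rho_k=\lambda_k/\varepsilon_k^m=\mu_k\varepsilon_k^{\delta-m}$, where the factor $\varepsilon_k^{\delta-m}$ is nonincreasing. For large $k$, we have shown that $\rho_k\ge1$ implies $\rho_{k+1}\le\rho_k$. If $\rho_k<1$, then $\rho_{k+1}\le a_1$ by Step 3. So $\{\rho_k\}$ is bounded. $\square$

**Theorem 3.4.** *Under Assumption 3.1 and (3.1), with $q$ given by (1.4),*

$$D(x_{k+1})\lesssim D(x_k)^{\max\{1,q\}}. \tag{3.7}$$

*If $q>1$, then $\{x_k\}$ converges to some $x_\infty\in X^*$. If $\delta\le2v$, then $q=1+2\min\{\delta,v\}$ and $\|x_{k+1}-x_\infty\|\lesssim\|x_k-x_\infty\|^q$.*

*Proof.* If $q\le1$, then (3.7) follows from (3.6) and $\varepsilon_{k+1}\le\varepsilon_k$. So let $q>1$. Write $\varepsilon=\varepsilon_k$ and $\ell=\max\{0,\delta/2-v\}$. Then

$$q=(1-2\ell)(1+2m),\qquad \ell<\tfrac12,\qquad \ell v=\ell m,\qquad \varepsilon^v/\sqrt{\lambda_k}\lesssim\varepsilon^{-\ell},$$

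where the last bound comes from $\lambda_k\ge\mu_0\varepsilon^\delta$. Also $\lambda_k\lesssim\varepsilon^m$ by Lemma 3.3.

Lemma 3.2 with $w=x_k$, followed by (3.3), gives

$$\|d_k\|\lesssim\varepsilon^{1-\ell},\qquad \|F_k+J_kd_k\|\lesssim\varepsilon^{1+m},\qquad \|F(y_k)\|\lesssim\varepsilon^{(1-\ell)(1+m)}. \tag{3.8}$$

Since $d_k\to0$, we have $y_k\in W$ for large $k$. For $w=y_k$, (3.8) shows that $\eta\lesssim\varepsilon^{(1-\ell)v}$, and hence $\eta/\sqrt{\lambda_k}\lesssim\varepsilon^{-\ell(1+m)}$. So Lemma 3.2 gives

$$\|\hat d_k\|\lesssim\varepsilon^{(1-2\ell)(1+m)},\qquad \|F(y_k)+J_k\hat d_k\|\lesssim\varepsilon^{(1-\ell)(1+2m)}\le\varepsilon^q. \tag{3.9}$$

Both steps are $O(\varepsilon^{1-2\ell})$. Therefore, by (2.2) and (3.4),

$$\|F(x_k+s_k)\|\lesssim\varepsilon^q+\varepsilon^{(1-2\ell)v}\,\varepsilon^{(1-2\ell)(1+m)}\lesssim\varepsilon^q. \tag{3.10}$$

As $(1-\ell)(1+m)\ge(1+q)/2>1$, these bounds and (2.2) show that every norm in $Ared_k$ and $Pred_k$ other than $\|F_k\|$ is $o(\varepsilon)$. Hence $r_k\to1$, and $x_{k+1}=x_k+s_k$ for large $k$. Now (3.10) reads $\varepsilon_{k+1}\lesssim\varepsilon_k^q$, which gives (3.7) by (3.6).

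In particular, $\varepsilon_{k+1}\le\varepsilon_k/2$ for large $k$, so $\sum_{j\ge k}\|s_j\|\lesssim\varepsilon_k^{1-2\ell}$. Thus $\{x_k\}$ converges to some $x_\infty\in X^*$. If $\delta\le2v$, then $\ell=0$, and

$$\|x_{k+1}-x_\infty\|\lesssim\varepsilon_{k+1}\lesssim\varepsilon_k^q\lesssim\|x_k-x_\infty\|^q.\qquad\square$$

It remains to compare $q$ with the exponent in [8]. With $\theta=1+v-\frac{\delta}{2\gamma}$ and $g=\gamma\min\{1+\delta,\,1+v,\,(1+v)\theta\}$, the constants defined there are

$$\beta_0=\min\{(1+v)g,\ v+g,\ v\theta+g\},$$

$$\begin{aligned}
\beta_1=\min\Bigl\{&1+2\delta,\ 1+\delta+v,\ \delta+(1+v)\theta,\ \beta_0,\ 1+2v,\ v+(1+v)\theta,\\
&2v-\tfrac\delta\gamma+\beta_0,\ 1+\delta+v\theta,\ 1+v+v\theta,\ (1+2v)\theta,\\
&v\theta+v-\tfrac\delta\gamma+\beta_0,\ (1+v)\bigl(v-\tfrac\delta\gamma+\beta_0\bigr)\Bigr\}.
\end{aligned}$$

**Corollary 3.5** (Wang [8, Theorem 3.5]). *Suppose that Assumption 3.1(a), (b) and (3.1) hold, and that*

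$$v>\max\Bigl\{\frac1\gamma-1,\ \frac1{\gamma(1+v)-\delta/2}-1,\ \frac{1-\gamma}{\gamma(1+v)-\delta/2}\Bigr\}. \tag{3.11}$$

*Then $D(x_{k+1})\lesssim D(x_k)^{\gamma\beta_1}$. If $v<\delta<2\gamma v$, then $\{x_k\}$ converges superlinearly to a solution of (1.1), with order at least $\min\{\gamma(1+\delta+v),\ \gamma v+\gamma^2(1+v)\}$.*

*Proof.* The inequality $v>1/\gamma-1$ is Assumption 3.1(c), so Theorem 3.4 applies. If $\delta\le2v$, then $\beta_1\le\min\{1+2\delta,1+2v\}=q$. Otherwise $\delta=2v+2\ell$ with $\ell>0$, and both $\theta$ and $\gamma\theta$ are at most $1-\ell$. Then $\beta_0\le v\theta+(1+v)\gamma\theta\le(1+2v)(1-\ell)$, and

$$\beta_1\le v\theta+v-\delta+\beta_0\le1+2v-(3+3v)\ell\le1+2v-(2+4v)\ell=q.$$

In both cases $\gamma\beta_1\le\max\{1,q\}$, so (3.7) gives the first claim.

If $v<\delta<2\gamma v$, then $v<\delta<2v$. By Theorem 3.4, $\{x_k\}$ converges to a solution with order $1+2v$, which is at least $\gamma v+\gamma^2(1+v)$. $\square$

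**Remark 3.6.** Only the first of the three conditions in (3.11) was used, and the exponent in (3.7) is strictly larger than $\gamma\beta_1$ whenever $\gamma<1$. For $v=1$ and $0<\delta\le2$, the order is $\min\{1+2\delta,3\}$, which includes the cubic rate of [4, 5].

Condition (c) cannot be relaxed to equality in Lemma 3.1. The function $F(x)=|x|^{1+v}$ on $\mathbb R$ satisfies (a) and (b) with $\gamma(1+v)=1$, but has no error bound of order one (cf. [1, Example 2]).

## 4 Conclusions

When the Jacobian is Hölderian continuous of order $v$, a Hölderian local error bound of order $\gamma>1/(1+v)$ implies the ordinary local error bound and the representation (1.3). The local analysis of the accelerated modified LM method then reduces to a bound on $\lambda_k$ and two applications of one estimate. For iterates satisfying (3.1), this proves Wang's rate theorem in full. It also gives convergence to a solution with order $1+2\min\{\delta,v\}$ for all $0<\delta\le2v$.
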